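# Consistency of the bootstrap Hilbert–Schmidt independence test with missing responses: a proof from the law of large numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Matabuena, Félix, Meijide-Garcia and Gude proposed a kernel independence test for studies with missing responses. It uses inverse probability weights fitted by logistic regression and is calibrated by Efron's bootstrap. Their main theorem states that the test detects every alternative with finite second moments. We prove it from the law of large numbers and the concavity of the logistic log-likelihood. We find that: i) their tail condition on the weights is unnecessary; ii) the result holds for any number of resamples, whether or not the weights are refitted; iii) when the weighted features have finite variance, the bootstrap also reproduces the null distribution.

## Motivation and outline of contributions

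When patients are lost to follow-up, a test of association must compensate for unequal chances of being observed. Those chances are estimated and may be close to zero, which seems to call for a delicate limit theory. The purpose of this note is to show that consistency needs none. Logistic regression estimates all the weights in the sample with a uniformly small *relative* error, and such an error cannot change the limit of an average.

## 1 Introduction

The Hilbert–Schmidt independence criterion (HSIC) [3] measures dependence through a covariance in a reproducing kernel Hilbert space (RKHS). Matabuena et al. [1] adapted it to missing responses by inverse probability weighting (IPW), in order to study five-year changes in glucose. A journal version appeared as [2]. We follow the text of [1], whose main result is Theorem 2 of its appendix.

### 1.1 The earlier proof

For known weights, [1] uses Donsker classes, the bootstrap empirical process and repeated applications of the functional delta method. For logistic weights, it outlines an extension based on the limit theory of Ma and Wang [4] and a tightness argument from [5]. We know of no other proof of this theorem. Ours uses none of these tools and no central limit theorem.

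### 1.2 RKHS averages and missing data

With complete data, it is standard to treat HSIC through averages in a Hilbert space. Lyons [6] developed the tensor representation, and Step 4 of our Lemma 1 adapts his Lemma 3.8. Diz-Castro, Febrero-Bande and González-Manteiga [7, Theorem 1 and Proposition 2] show, under our condition (H1), that the unweighted statistic converges and that its limit characterizes independence. Hilbert space treatments of the bootstrap appear in [7, 8, 9], and IPW embeddings are studied in [10].

The other devices also have precedents. Unconditional limit laws for bootstrap means are surveyed in [11]. Multiplying a root-$n$ error by a sample maximum of order $o_P(\sqrt n)$ is familiar from Owen's work on empirical likelihood [12], and [4] controls a similar maximum in its analysis of trimming. The concavity argument is classical [13]. The conditional variance calculation in Theorem 3 is of the kind used in [14]. Our contribution is to combine these devices into a short, complete proof.

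### 1.3 Summary of the results

Let $(X_i,Y_i,R_i)$, $i\le n$, be independent copies of $(X,Y,R)$. The real response $Y$ is observed when $R=1$. As in [1], we assume throughout that
$$R\perp Y\mid X,\qquad \pi(X)=P(R=1\mid X)>0.$$

The kernels $K_X,K_Y$ are measurable and have separable RKHSs $H_X,H_Y$. They are *characteristic*: a probability law $\mu$ is determined by its mean embedding $\int K(\cdot,x)\,d\mu(x)$, among the laws for which this Bochner integral exists. Put $\Phi=K_X(\cdot,X)$, $\Psi=K_Y(\cdot,Y)$ and $\sigma(t)=1/(1+e^{-t})$. We use two hypotheses.

**(H1)** The three mean embeddings that define HSIC exist:
$$E\|\Phi\|+E\|\Psi\|+E\big(\|\Phi\|\,\|\Psi\|\big)<\infty .$$

**(H2)** $X\in\mathbb R^d$ and $\pi(X)=\sigma(\beta^TZ)$, where $Z=(1,X)$, $E|Z|^2<\infty$ and $E(ZZ^T)$ is invertible.

- **Consistency (Theorem 2).** Under (H1) and (H2), the statistic converges to HSIC, its bootstrap version converges to zero, and the power against every alternative tends to one. This is the main theorem of [1].
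- **Calibration (Theorem 3).** Under independence and a finite variance condition, the statistic and its bootstrap version have the same limit law. The argument in [1] also asserts this property, so we prove it too.

The statement in [1] does not spell out its conditions for asymptotic normality of the maximum likelihood estimator. We take the usual ones, which are (H2).

Nor does it define its second-moment condition on the alternatives. Finite second moments of $\Phi$ and $\Psi$ imply (H1) by Cauchy–Schwarz. Finite second moments of $X$ and $Y$ imply it when both kernels satisfy $K(x,x)\le c(1+|x|^2)$. For bounded kernels, including the Gaussian kernels used in [1], (H1) is automatic. For arbitrary kernels, the theorem is false if (H1) is simply omitted (Example 1).

The remaining assumptions of [1] are regular variation of the weights and square integrability of $K_X(X,X')$ and $K_Y(Y,Y')$, where primes denote independent copies. We need neither.

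## 2 Missing data model

### 2.1 Testing statistical independence

The population criterion is $\mathrm{HSIC}=\|C\|^2$, where
$$C=E(\Phi\otimes\Psi)-E\Phi\otimes E\Psi\in H_X\otimes H_Y .$$

We treat the sample and a resample together, letting $M_i$ count the appearances of observation $i$. For the original sample, $M_i=1$. For Efron's bootstrap, $M$ is multinomial with parameters $(n;1/n,\dots,1/n)$ and independent of the data. In both cases
$$\textstyle\sum_iM_i=n,\qquad EM_i=1,\qquad EM_i^2\le2 .$$

Given an estimate $\hat\pi$, and with the convention $0/0=0$, define
$$\omega_i=\frac{M_iR_i/\hat\pi(X_i)}{\sum_jM_jR_j/\hat\pi(X_j)},\qquad
\hat C=\sum_i\omega_i\,\Phi_i\otimes\Psi_i-\Big(\sum_i\omega_i\Phi_i\Big)\otimes\Big(\sum_i\omega_i\Psi_i\Big).$$

Under (H2), $\hat\pi(X_i)=\sigma(\hat\beta^TZ_i)$, where $\hat\beta$ is the maximum likelihood estimator. We set $\hat\beta=0$ if there is no unique maximizer. In a resample, $\hat\beta$ may be refitted or kept at its original value.

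### 2.2 Bootstrap calibration

Write $C_n$ for $\hat C$ in the original sample and $C_n^*$ for $\hat C$ in a resample. The test in [1, Equations (9)–(11)] has three steps.

1. Compute $T_n=\|C_n\|^2$.
2. Compute $T_n^*=\|C_n^*-C_n\|^2$ on each of $m=m_n\ge1$ independent resamples.
3. Let $\hat p$ be the proportion of resamples with $T_n^*\ge T_n$, and reject independence if $\hat p\le\alpha$.

Below, $P$ and $E$ refer to the data and the resampling jointly, while $P^*$ and $E^*$ are conditional on the data.

## 3 Analysis of the hypotheses

Two examples show which stronger readings of the theorem are false. They are verified at the end of the Appendix and are not used in the proofs.

**Example 1: (H1) cannot be omitted.** Let $X$ be standard logistic, $Y=X$ and $\pi=\sigma$, so that $\pi(X)$ is uniform. Choose disjoint intervals $A_k\subset(0,\infty)$ with $P(X\in A_k)=1/(4k^2)$, $k\ge1$. Put $h_k=k^{5/8}1_{A_k}$, and take both kernels equal to
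$$K(x,x')=e^{-(x-x')^2}+\sum_kh_k(x)h_k(x').$$
All moments of $X$ and $Y$ are finite, (H2) holds, and the tail of the weights is regularly varying. Also $EK(X,X')^2<\infty$, because $\sum_k k^{5/2}k^{-4}<\infty$. Nevertheless, $T_n$ is not bounded in probability and $\hat p$ does not tend to zero in probability.

**Example 2: regular variation does not ensure calibration.** Let $-X$ be exponential with mean 2, let $\pi=\sigma$, and let $Y$ be a fair sign independent of $(X,R)$. Use Gaussian kernels. Then (H1) and (H2) hold, and $P(\pi(X)\le t)\sim t^{1/2}$ as $t\downarrow0$. Nevertheless,
$$\sup_t|P^*(T_n^*\ge t)-P(T_n\ge t)|$$
does not tend to zero in probability. This is the phenomenon Athreya [16] found for means with infinite variance.

## 4 Discussion

Under an alternative, $C_n$ and $C_n^*$ approach the same nonzero vector, so their difference is eventually shorter than $C_n$. The rate and the law of their fluctuations are irrelevant. This is why the tail of the weights plays no part in Theorem 2.

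The tail does matter for calibration. For bounded kernels, Theorem 3 requires $E[1/\pi(X)]<\infty$. In the notation of [4], where $P(\pi(X)\le t)$ varies regularly with index $\gamma_0-1$, this holds whenever $\gamma_0>2$. Example 2 has $\gamma_0=3/2$. We make no claim about calibration when $\gamma_0=2$ and the variance is infinite.

## 5 Conclusion and practical implications

The test of [1] is consistent without any lower bound or tail condition on the positive probabilities of observation. Refitting the logistic model in each resample is optional, both for consistency and for the null limit. When the weights have infinite variance, the test still detects dependence, but the bootstrap may fail to approximate the null distribution.

## Appendix: Bootstrap consistency

Limits of random quantities are in probability unless stated otherwise. We begin with a mechanism that is known, or estimated with small relative error. Put
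$$\delta_n=\max_{i\le n}\big|\log\hat\pi(X_i)-\log\pi(X_i)\big|.$$

**Lemma 1.** *Assume (H1), and suppose that $\delta_n\to0$ for both choices of $M$. Then $T_n\to\mathrm{HSIC}$ and $T_n^*\to0$. If $X$ and $Y$ are dependent, then $\mathrm{HSIC}>0$ and $P(\hat p\le\alpha)\to1$ for every $\alpha\in(0,1)$.*

*Proof.* **Step 1: averages.** For a function $\xi$ of $(X,Y,R)$ with values in a separable Hilbert space, put $Q\xi=n^{-1}\sum_iM_i\xi_i$. If $\xi$ is square integrable, the cross terms vanish by independence, and
$$E\|Q\xi-E\xi\|^2=\frac1{n^2}\sum_iEM_i^2\;E\|\xi-E\xi\|^2\le\frac2nE\|\xi\|^2. \tag{1}$$
If $\xi$ is only integrable, splitting it at $\|\xi\|=t$ gives
$$E\|Q\xi-E\xi\|\le t\sqrt{2/n}+2E\big[\|\xi\|\,1\{\|\xi\|>t\}\big].$$
Taking $t=n^{1/4}$ shows that $Q\xi\to E\xi$.

**Step 2: weights.** Let $W=R/\pi(X)$. Since $R\perp Y\mid X$, we have $E(W\mid X,Y)=1$, so $QW\to1$. When $QW>0$, the weight $\omega_i$ equals $M_iW_i/n$ times a factor between $e^{-2\delta_n}/QW$ and $e^{2\delta_n}/QW$. Hence, taking $\varepsilon_i=0$ when $M_iW_i=0$,
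$$\omega_i=(1+\varepsilon_i)\frac{M_iW_i}{n},\qquad \varepsilon:=\max_i|\varepsilon_i|\to0. \tag{2}$$
For any integrable Hilbert-valued $f=f(X,Y)$, the sum $\sum_i\omega_if_i$ therefore differs from $Q(Wf)$ by at most $\varepsilon\,Q(W\|f\|)$ in norm. By Step 1,
$$\sum_i\omega_if_i\to E(Wf)=Ef. \tag{3}$$

**Step 3: the test.** Apply (3) to $\Phi$, $\Psi$ and $\Phi\otimes\Psi$. This gives $C_n\to C$ and $C_n^*\to C$, so $T_n\to\|C\|^2$ and $T_n^*\to0$. If $C\ne0$, Markov's inequality yields
$$P(\hat p>\alpha)\le\frac{E\hat p}{\alpha}=\frac{P(T_n^*\ge T_n)}{\alpha}\to0 .$$

**Step 4: $C=0$ implies independence.** A finite signed measure with total mass zero and embedding zero must vanish. Otherwise its normalized positive and negative parts would be distinct laws with the same embedding. We use this twice, with (H1) ensuring that the embeddings exist.

Suppose $C=0$ and put $b=\Psi-E\Psi$, so that $E(\Phi\otimes b)=0$. For $h\in H_Y$, the measure $A\mapsto E[1_A(X)\langle b,h\rangle]$ has mass zero and embedding $E[\Phi\langle b,h\rangle]=0$. It vanishes for every $h$, so $E[1_A(X)b]=0$ for every measurable $A$. But $E[1_A(X)b]$ is the embedding of the mass-zero measure
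$$B\mapsto P(X\in A,Y\in B)-P(X\in A)P(Y\in B).$$
This measure vanishes too, so $X\perp Y$. ∎

It remains to check that logistic regression meets the hypothesis of the lemma.

**Theorem 2.** *Assume (H1) and (H2). With or without refitting in the resamples, $T_n\to\mathrm{HSIC}$ and $T_n^*\to0$. If $X$ and $Y$ are dependent, then $nT_n\to\infty$ and $P(\hat p\le\alpha)\to1$, for every $\alpha\in(0,1)$ and every sequence $m_n\ge1$.*

*Proof.* We show that $\delta_n\to0$. The derivative of $\log\sigma$ is $1-\sigma\in(0,1)$, so
$$\delta_n\le|\hat\beta-\beta|\,\max_{i\le n}|Z_i| .$$
The maximum is $o_P(\sqrt n)$, because for every $t>0$,
$$nP(|Z|>t\sqrt n)\le t^{-2}E\big[|Z|^2\,1\{|Z|>t\sqrt n\}\big]\to0 .$$
It thus suffices to prove $\hat\beta-\beta=O_P(n^{-1/2})$ for either choice of $M$. An estimator that is not refitted is covered by the choice $M_i=1$.

The estimator maximizes the concave function
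$$\ell(\theta)=Q\big[R\,\theta^TZ-\log(1+e^{\theta^TZ})\big].$$
Its gradient at $\beta$ is $s=Q[(R-\pi(X))Z]$. The summand is centered and square integrable, so $s=O_P(n^{-1/2})$ by (1).

Put $\kappa=\sigma'((|\beta|+1)|Z|)\in(0,1/4]$. Since $\sigma'$ is even and decreases on $[0,\infty)$, on the ball $|\theta-\beta|\le1$ we have
$$-\nabla^2\ell(\theta)=Q[\sigma'(\theta^TZ)ZZ^T]\succeq Q[\kappa ZZ^T].$$
By Step 1, the right side converges to the positive definite matrix $E[\kappa ZZ^T]$. So there is a constant $c>0$ such that, with probability tending to one, $|s|<c$ and $-\nabla^2\ell\succeq2cI$ on the ball. On this event, Taylor's formula gives
$$\ell(\beta+u)-\ell(\beta)\le|s||u|-c|u|^2\qquad(|u|\le1).$$
The right side is negative when $|u|=1$. By concavity, $\ell$ attains its maximum inside the ball, where it is strictly concave. The maximizer is therefore unique, and the same inequality gives $|\hat\beta-\beta|\le|s|/c$. ∎

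This completes the proof of the main theorem.

### The null distribution

For calibration we use the multivariate central limit theorem and its bootstrap version [15, Section 2]. The latter says that if $\xi_i\in\mathbb R^r$ are i.i.d. with finite covariance $\Sigma$, then the conditional law of $n^{-1/2}\sum_i(M_i-1)\xi_i$ converges weakly to $N(0,\Sigma)$ for almost every data sequence.

**Theorem 3.** *Let $\pi$ be known, or estimated under (H2). Suppose that $X\perp Y$, that neither variable has a one-point law, and that*
$$E\,\frac{1+K_X(X,X)}{\pi(X)}<\infty,\qquad EK_Y(Y,Y)<\infty .$$
*Then $nT_n$ converges in law to a weighted sum $\Lambda$ of independent $\chi_1^2$ variables. Its distribution function $F$ is continuous, and*
$$\sup_t|P^*(nT_n^*\le t)-F(t)|\to0 .$$
*If $m_n\to\infty$, then $P(\hat p\le\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*

*Proof.* Put $a=\Phi-E\Phi$, $b=\Psi-E\Psi$ and $\bar a=\sum_i\omega_ia_i$. Then $\bar a\to0$ by (3), and
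$$\hat C=\sum_iu_i\otimes b_i,\qquad u_i=\omega_i(a_i-\bar a). \tag{4}$$

Together, $X\perp Y$ and $R\perp Y\mid X$ give $Y\perp(X,R)$. The centered i.i.d. vectors $b_i$ are thus independent of the $\sigma$-field $\mathcal G$ generated by all the $X_i,R_i,M_i$. For any $\mathcal G$-measurable vectors $v_i$, it follows that
$$E\Big[\big\|\sum_iv_i\otimes b_i\big\|^2\,\Big|\,\mathcal G\Big]=E\|b\|^2\sum_i\|v_i\|^2. \tag{5}$$

Let $g=Wa\otimes b$, and take $v_i=u_i-M_iW_ia_i/n$. By (2),
$$\|v_i\|\le\eta\,\frac{M_iW_i}{n}(1+\|a_i\|),\qquad \eta=\varepsilon+(1+\varepsilon)\|\bar a\|\to0 .$$
Hence
$$E\big[n\|\hat C-Qg\|^2\mid\mathcal G\big]\le\eta^2\,E\|b\|^2\cdot\frac1n\sum_iM_i^2W_i^2(1+\|a_i\|)^2 .$$
The last average has mean at most $2E[(1+\|a\|)^2/\pi(X)]<\infty$, so the right side tends to zero. The conditional Markov inequality, for both choices of $M$, now gives
$$\sqrt n\,C_n=S_n+o_P(1),\qquad \sqrt n\,(C_n^*-C_n)=S_n^*+o_P(1),$$
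where $S_n=n^{-1/2}\sum_ig_i$ and $S_n^*=n^{-1/2}\sum_i(M_i-1)g_i$.

The vector $g$ is centered, and $E\|g\|^2=E[\|a\|^2/\pi(X)]\,E\|b\|^2$ is finite. It is also positive, since $a=0$ or $b=0$ almost surely would give a marginal law the embedding of a point mass. In particular, $S_n$ and $S_n^*$ are bounded in mean square, so
$$nT_n=\|S_n\|^2+o_P(1),\qquad nT_n^*=\|S_n^*\|^2+o_P(1).$$

Choose an orthonormal eigenbasis of the covariance of $g$, with eigenvalues $\lambda_k$. Set $\Lambda=\sum_k\lambda_kN_k^2$, where the $N_k$ are independent standard normal variables. Some $\lambda_k$ is positive, so $F$ is continuous.

The two finite-dimensional limit theorems apply to the first $r$ coordinates of $S_n$ and $S_n^*$. Since $E(M_i-1)^2\le1$, the remaining coordinates contribute at most $\sum_{k>r}\lambda_k$ to the mean of each of $\|S_n\|^2$, $\|S_n^*\|^2$ and $\Lambda$. For every bounded 1-Lipschitz function $h$, we obtain
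$$\limsup_nE\big|E^*h(nT_n^*)-Eh(\Lambda)\big|\le2\sum_{k>r}\lambda_k ,$$
and the same bound for $\limsup_n|Eh(nT_n)-Eh(\Lambda)|$. Letting $r\to\infty$ proves both convergences in law. The distribution functions converge uniformly because they are monotone and $F$ is continuous.

Finally, given the data, $\hat p$ has mean $P^*(T_n^*\ge T_n)=1-F(nT_n)+o_P(1)$ and variance at most $1/m_n$. It therefore converges in law to the uniform variable $1-F(\Lambda)$. ∎

### Verification of the examples

Relations (2) and (3) hold in both examples, since their proofs use (H2) but not (H1). We also use a truncation bound. If $\xi_i\ge0$ are i.i.d. and $P(\xi>t)=O(t^{-\gamma})$ with $0<\gamma<1$, then
$$P\Big(\sum_{i\le n}\xi_i>t\Big)\le\frac nt\,E\min(\xi,t)=O(nt^{-\gamma}). \tag{6}$$

*Example 1.* The RKHS of $K$ is separable and contains each $h_k$, with norm at most one. It also contains the Gaussian RKHS, so $K$ is characteristic.

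Put $\xi=WK(X,X)$ and $A=\bigcup_kA_k$. On $A$ we have $\pi>1/2$, and off $A$ we have $\xi=W$, which is integrable. Hence $P(\xi>t)$ and $P(\xi>t,X\in A)$ both have exact order $t^{-4/5}$. By (6), for a large constant $\tau$ and $t_n=\tau n^{5/4}$, we have $P(\sum_i\xi_i\le t_n)\ge1/2$. The disjoint events
$$B_i=\Big\{X_i\in A,\ \ \xi_i>t_n\ge\sum_{j\ne i}\xi_j,\ \ M_i\ge72\Big\},\qquad i\le n,$$
therefore have total probability bounded away from zero for large $n$.

By (2) and (3), with probability tending to one, both sets of weights have $\varepsilon\le1/2$ and give mass at least $1/3$ to $\{X\le0\}$. Work on this event and on $B_i$, with $X_i\in A_k$. Since $Y=X$, the tensor $C_n$ is a covariance operator, and its norm is at most its trace. Thus
$$\|C_n\|\le\sum_j\omega_jK(X_j,X_j)\le3\xi_i/n .$$
For either set of weights, let $q$ be the mass given to $A_k$. Then
$$\|\hat C\|\ge\langle\hat C,h_k\otimes h_k\rangle=k^{5/4}q(1-q)\ge\frac{K(X_i,X_i)}2\cdot\frac{M_iW_i}{2n}\cdot\frac13=\frac{M_i\xi_i}{12n}.$$
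For the original sample this gives $\|C_n\|\ge\tau n^{1/4}/12$, so $T_n$ is not bounded in probability. For the resample it gives $\|C_n^*\|\ge6\xi_i/n\ge2\|C_n\|$, so $T_n^*\ge T_n$. Hence $\liminf_nE\hat p>0$.

*Example 2.* Here $P(W>t)=E[\pi(X)\,1\{\pi(X)<1/t\}]$ has exact order $t^{-3/2}$, so (6) gives $\sum_iW_i^2=O_P(n^{4/3})$. Also $b_i=Y_ib_0$ for a fixed vector $b_0\ne0$. By (2), (4) and (5), $T_n=O_P(n^{-2/3})$. Choose $\tau$ so that $P(T_n\ge t_n)\le1/10$ for large $n$, where $t_n=\|b_0\|^2\tau^2n^{-2/3}$.

Let $I$ be the first index maximizing $W_i$. The event $D_n=\{W_I>4\tau n^{2/3}\}$ has probability bounded away from zero for large $n$. On $D_n$ we have $X_I\to-\infty$, so $\langle\Phi_I,E\Phi\rangle\to0$ and $\|a_I\|\ge1-o(1)$. Outside a $\mathcal G$-measurable event of vanishing probability, the coefficient in (4) for the original sample therefore satisfies $\|u_I\|\ge W_I/(4n)\ge\tau n^{-1/3}$ on $D_n$.

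Writing $u_i^*$ for the bootstrap coefficients, we have
$$T_n^*=\|b_0\|^2\,\Big\|\sum_iY_i(u_i^*-u_i)\Big\|^2 .$$
Given the data, the event $M_I=0$ has probability tending to $1/e$, and it forces $u_I^*=0$. By the triangle inequality, at least one of the two equally likely values of $Y_I$ then makes the norm of the sum at least $\|u_I\|$. Consequently
$$\liminf_nP(T_n^*\ge t_n\mid D_n)\ge\frac1{2e}>\frac1{10}.$$
The event $D_n$ depends only on the data and has probability bounded away from zero. Hence $P^*(T_n^*\ge t_n)-P(T_n\ge t_n)$ cannot tend to zero in probability. ∎
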